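# Nominal Coverage and False Discovery Rate Control for Semi-supervised Forests without Sample Splitting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Semi-supervised conformal classifiers learn from the unlabeled test batch to recognize classes that never appeared in training. CSForest does so without sample splitting, but it is only guaranteed to have coverage $1-2\alpha$, and it does not control the false discovery rate (FDR) among its reported outliers. We remove both limitations without fitting additional trees. The idea is to let an out-of-bag comparison end in a draw. An inequality for tournaments with draws then yields per-class coverage $1-\alpha$ and FDR at most $\alpha$, in finite samples, for every base learner and every number of trees. When the out-of-bag models agree, the method can reproduce conformal inference with all labeled samples used for calibration. For bagging, we prove an approximate version of this property on every dataset, whatever the base learner. For prediction sets, its cost has the optimal order in the sample size. In contrast, the Benjamini–Hochberg procedure applied to the original p-values can have FDR arbitrarily close to one.

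## 1 INTRODUCTION

A classifier deployed on a new cohort may meet different class proportions as well as entirely new classes. Guan and Tibshirani (2022) address both changes by learning from the unlabeled test samples and returning a set of labels, which is empty for a suspected outlier. Their calibration uses sample splitting. Splitting withholds data from the learner and also limits resolution. With $c$ calibration samples and $m$ test samples, the Benjamini–Hochberg (BH) procedure on conformal p-values cannot return a nonempty list shorter than $m/(\alpha(c+1))$.

Han, Xu and Guan (2024) propose CSForest so that every sample serves both purposes. It compares a test sample with a training sample using the trees that omit both. Its guarantee is weaker than that of splitting: the bound on miscoverage doubles, and nothing controls the fraction of reported outliers that are false.

This raises a basic question. Can one ensemble, trained asymmetrically on labeled and unlabeled data and calibrated on those same data, have the finite-sample guarantees of a holdout set? We show that it can, and make three contributions.

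1. We give an out-of-bag calibration with per-class coverage $1-\alpha$ and FDR at most $\alpha$ (Theorem 3.2). It needs no stability assumption and no refitting for individual test samples. The same argument bounds the realized number of errors with high probability (Theorem 3.7).
2. We prove that the calibration loses nothing when the out-of-bag models agree, and bound its loss when they nearly agree (Theorem 3.4 and Corollary 3.5). Bagging supplies the required agreement for any base learner (Theorem 3.6).
3. We show that CSForest's comparisons cannot support such a result on their own, and that our cost for prediction sets is unavoidable in order (Section 4).

## 2 RELATED WORK

**Conformal Prediction without Splitting.** The jackknife+ has coverage $1-2\alpha$, and the factor two is sharp (Barber et al., 2021). Kim et al. (2020) adapt it to ensembles. Recent work extends its tournament argument (Bhattacharyya et al., 2026) and gives randomized and merged variants at the same level (arXiv:2612.13491). The jackknife-minmax of Barber et al. attains $1-\alpha$, but a single influential training sample can determine its output.

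Stability gives approximately nominal coverage for inflated sets (Barber et al., 2021; Liang and Barber, 2025), and bagging provides stability (Soloff et al., 2024). We use the bagging bound only to analyze power. Our validity proof does not depend on it.

**Outlier Detection with FDR Control.** Bates et al. (2023) prove that BH is valid for split conformal p-values. Marandon et al. (2024) allow learning from the test samples, provided the learner cannot distinguish them from the calibration samples. Approaches based on full conformal inference pool test samples with the reference sample or refit for individual test samples (Lee and Ren, 2025; Liang et al., 2024).

Averaging e-values over splits is also valid (Vovk, 2020; Bashari et al., 2023), but retains the resolution of one calibration fold. Hennhöfer and Preisach (2024) study BH with resampling-based p-values empirically. To our knowledge, no earlier method controls the FDR from out-of-bag predictions alone while attaining the resolution of the whole labeled sample.

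**Sources of the Technique.** Lemma 3.1 extends the counting argument of Barber et al. (2021). Its quadratic proof is modelled on an inequality used in impartial division (de Clippel et al., 2008): the reciprocals of the column sums of a positive reciprocal matrix add up to at most one. Converting a BH threshold into e-values follows Ren and Barber (2024) and Bashari et al. (2023). The final selection step is the e-BH procedure of Wang and Ramdas (2022).

## 3 OUT-OF-BAG CALIBRATION WITH DRAWS

Let $I_k$ index the $n_k$ training samples of class $k=1,\dots,K$, and put $N_k=n_k+1$. Let $J$ index the $m$ test samples, and let $M$ be the total number of samples. We condition on the unknown test labels and make one assumption.

**Assumption 1.** For each $k$, the training and test features of class $k$ are exchangeable given all other features.

This holds under the generalized label shift model of Han et al., with arbitrary class proportions and an arbitrary outlier distribution.

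Each sample $a$ receives multiplicities $W_a=(W_{a1},\dots,W_{aB})$. These vectors are i.i.d. and independent of the data. Fit $b$ receives an independent seed and the multiset containing $W_{ab}$ copies of $x_a$, each marked with its class or with "test". It returns functions $G^b_1,\dots,G^b_K$ with values in $[0,1]$, where a large $G_k^b$ supports class $k$.

A *forest* applies one base learner with i.i.d. Poisson(1) multiplicities. This is CSForest with the Poisson bootstrap in place of the multinomial one. Class weights can be applied inside the learner.

For a set $V$ of samples, define the scores in *view* $V$ by

$$s_k^V(a)=\text{average of }G_k^b(x_a)\text{ over the fits that omit }V\cup\{a\},$$

with an empty average set to zero. The CSForest p-value is

$$p_{jk}=\frac{1+\#\{i\in I_k:\ s_k^{\{i,j\}}(i)\le s_k^{\{i,j\}}(j)\}}{N_k}.\tag{1}$$

Thus $j$ plays a match against each $i\in I_k$, the more unusual sample wins, and (1) counts the losses of $j$.

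The factor two arises because about $2\alpha N_k$ players can each lose only $\alpha N_k$ matches. Counting every loss twice restores validity, but halves the number of exclusions when the models agree. We avoid that cost by declaring a draw when both players are extreme, and counting a draw once.

**Lemma 3.1.** *Suppose that every two players in a finite set either draw or play a match with at least one loser. Let player $a$ have $D_a$ draws and $L_a$ losses. For $\kappa>0$, put*

$$w_\kappa(D,L)=\min\left\{\frac1\kappa,\ \frac{(1-2L/\kappa)_+}{1+D}\right\}.$$

*Then $\sum_a w_\kappa(D_a,L_a)\le1$. In particular, at most $\kappa$ players satisfy $1+D_a+2L_a\le\kappa$.*

Each pair must decide what "extreme" means without knowing which member is the test sample. It can do so by scoring the remaining samples with the fits that omit three points.

Fix $\alpha\in(0,1)$, a score tolerance $\delta\ge0$ and an integer count tolerance $g\ge0$. For $V=\{i,j\}$ with $i\in I_k$ and $j\in J$, and for any class $h$, define

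$$F_h^V(c;r)=\frac{1+\mathbf 1\{h=k\}+\#\{a\in I_h\setminus V:\ s_h^V(a)\le c+r\delta\}+rg}{N_h}.$$

This is a conformal p-value with $r$ units of slack.

For outlier detection, also fix $\eta\in(0,1)$ and an integer $H\ge2/\eta$. Put

$$\alpha'=\alpha\frac{1-\eta}{1+\eta},\qquad \kappa=1+\frac{2g}{\eta},$$

and sample a single $r$ uniformly from $\{H+1,\dots,2H\}$, independently of everything else. Each pair runs BH in its own view. Let $R_V$ be the largest $t\in\{1,\dots,m\}$ such that

$$1+\#\Big\{l\in J\setminus V:\ \max_hF_h^V(s_h^V(l);r)\le\frac{\alpha't}{m}\Big\}\ge t+rg,\tag{2}$$

and set $R_V=0$ if there is none. The *plain version* takes $\delta=g=\eta=0$ and $\kappa=1$, so that $r$ plays no role.

> **Algorithm 1: Calibration with draws**
>
> **Input:** the data, the $B$ fits and a task (prediction sets or outlier detection).
>
> 1. For each $k$, $i\in I_k$ and $j\in J$, let $V=\{i,j\}$. Set $\tau_V=\alpha$ for prediction sets and $\tau_V=\alpha'R_V/m$ for outlier detection.
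> 2. Declare a draw if $F_k^V\big(\max\{s_k^V(i),s_k^V(j)\};3\big)\le\tau_V$. Otherwise, record a loss for $j$ if $s_k^V(i)\le s_k^V(j)$.
> 3. Let $D_{jk}$ and $L_{jk}$ count the draws and losses of $j$ against $I_k$.
> 4. **Prediction sets:** return $\hat C(x_j)=\{k:\ 1+D_{jk}+2L_{jk}>\alpha N_k\}$.
> 5. **Outlier detection:** put $E_j=\min_k N_k\,w_\kappa(D_{jk},L_{jk})$. Find the largest $t\ge1$ for which at least $t$ samples have $E_j\ge m/(\alpha t)$. Return those samples as $\hat{\mathcal R}$, or return $\emptyset$ if there is no such $t$.

**Theorem 3.2.** *Under Assumption 1, for every base learner, every $B$ and every choice of tolerances,*

$$\mathbb P\big[k\in\hat C(x_j)\big]\ge1-\alpha\quad\text{for each test sample }j\text{ of class }k,$$

*and, writing $J_0$ for the set of test inliers,*

$$\mathbb E\,\frac{|\hat{\mathcal R}\cap J_0|}{\max\{1,|\hat{\mathcal R}|\}}\le\alpha\frac{|J_0|}{m}.$$

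All proofs are in Appendix A.

**Remark 3.3.** The theorem also covers cross-validation. Assign samples independently to $v$ folds and omit each triple of folds in turn. This takes $\binom v3$ fits, regardless of the sample sizes. The proof also allows any aggregation of the relevant fits in place of the average. Taking $K=m=1$ and replacing $x$ by $(x,y)$ gives regression sets with coverage $1-\alpha$, without refitting for candidate responses.

We next compare Algorithm 1 with an analysis that treats a fixed array of *reference scores* $s_h(a)$ as if they came from a holdout set. The main example is the ordinary out-of-bag score $s_h^\emptyset(a)$. Define

$$p_{ah}(r)=\frac{1+\#\{b\in I_h:\ s_h(b)\le s_h(a)+r\delta\}+rg}{N_h},\qquad p_a(r)=\max_h p_{ah}(r).$$

Let $R(r)$ be the largest integer $t\ge1$ with $\#\{l\in J:p_l(r)\le\alpha't/m\}\ge t+rg$, or zero if there is none. Put

$$\mathcal R(r)=\{l\in J:\ p_l(r)\le\alpha'R(r)/m\}.$$

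This is BH at level $\alpha'$, calibrated on all labeled samples, with score margin $r\delta$ and count offset $rg$.

We measure agreement with the reference as follows.

- Sample $a$ is *displaced* in view $V$ if $|s_h^V(a)-s_h(a)|>\delta/2$ for some $h$.
- A pair $\{i,j\}$ is *good* if its view displaces neither member and displaces at most $g$ samples.
- A test sample is *good* if it forms a good pair with all but at most $g$ training samples.

**Theorem 3.4.** *Fix the data, the fits and the reference scores.*

*(a) If $j$ is good and $p_{jk}(4)\le\alpha$, then $k\notin\hat C(x_j)$.*

*(b) Suppose that all but at most $g$ test samples are good. With probability at least $1-3\log m/(\eta H)$ over $r$,*

$$|\mathcal R(2H+1)\setminus\hat{\mathcal R}|\le g.$$

**Corollary 3.5.** *If, for each class, all views order the samples in the same way, then the plain version returns exactly the sets $\{k:p_{jk}>\alpha\}$ and exactly the level-$\alpha$ BH discoveries for the p-values $\max_kp_{jk}$.*

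For one inlier class of size $n$, the method can therefore report a list of length $\lceil m/(\alpha(n+1))\rceil$, although all $n$ samples also train the ensemble. Exact agreement is special. Approximate agreement is automatic for forests.

**Theorem 3.6.** *Consider any dataset and a forest with any base learner. Let $\delta\in(0,1]$ and $g=\lceil17\sqrt{KM}/\delta\rceil$. With probability at least $1-3KM^3\exp(-B\delta^2/1300)$, both statements hold:*

*(a) With reference scores $s^\emptyset$, all but at most $g$ test samples are good.*

*(b) Every test sample $j$ is good with reference scores $s^{\{j\}}$.*

For example, fix $K$, $\eta$ and a margin $\varepsilon\in(0,1)$. For $m\ge2$, take $H=\lceil3\log m/\eta^2\rceil$ and $\delta=\varepsilon/(2H+1)$. Then $O(\log^3M)$ trees suffice for the following conclusion, with probability $1-\eta-o(1)$. Algorithm 1 retains all but $O(\sqrt M\log M)$ discoveries of out-of-bag BH run at level $\alpha'$, with margin $\varepsilon$ and offset $O(\sqrt M\log^2M)$. Both counts are negligible when the class sizes and the number of discoveries are proportional to $M$.

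The jackknife+ can fail on most of a test batch at once (Bian and Barber, 2023). Lemma 3.1 also protects against this, if the players are subsets.

Fix a class $k$ and integers $q\ge1$ and $0\le d\le n_k$. Let a $q$-subset $Q\subseteq J$ play every other $q$-subset $Q'$ of $I_k\cup Q$, in the view $V=Q\cup Q'$. Declare a draw if

$$|V|+\#\Big\{a\in I_k\setminus V:\ s_k^V(a)\le\max_{b\in V}s_k^V(b)\Big\}\le d+q.$$

Otherwise, $Q$ loses if $\max_Q s_k^V\ge\max_{Q'}s_k^V$. Call $Q$ *certified* if its counts satisfy $1+D+2L\le\binom{d+q}{q}$.

**Theorem 3.7.** *Under Assumption 1, let $\mathcal S\subseteq J$ be any data-dependent set whose $q$-subsets are all certified. Suppose it contains $U$ of the $m_k$ test samples of class $k$. For each $\beta\in(0,1)$, with probability at least $1-\beta$,*

$$U\le q-1+\beta^{-1/q}\,m_k\,\frac{d+q}{n_k+q}.$$

*If all views give the same strict order, then $Q$ is certified exactly when $p_{jk}\le(d+1)/N_k$ for every $j\in Q$.*

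## 4 EXAMPLES

We use three constructions to answer the following questions.

- **Q1.** Could one simply apply BH to the CSForest p-values?
- **Q2.** Could another rule based on the same comparisons match Theorem 3.2 and Corollary 3.5?
- **Q3.** Is the square-root offset necessary?

Each construction has one inlier class of size $n$ and uses a forest with a specially designed base learner. They concern assumption-free guarantees and make no claim about typical decision trees.

### 4.1 BH on the Original p-values

**Proposition 4.1.** *For every $\alpha,\varepsilon\in(0,1)$, there is a forest and an i.i.d. model without outliers for which level-$\alpha$ BH applied to (1) has FDR at least $1-\varepsilon$.*

Thus no fixed reduction of the BH level repairs the problem. The construction repeats the modular-sum device of Bian and Barber (2023) at many scales.

### 4.2 Rules Based on the Original Comparisons

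**Proposition 4.2.** *Suppose a rule sees only the comparison outcomes in (1), and returns the level-$\alpha$ BH discoveries whenever a single score could have produced those outcomes. Its worst-case FDR, over forests and independent samples, is at least*

$$\frac{\alpha}{2e}\log\Big(1+\frac1\alpha\Big).$$

The inflation factor is unbounded as $\alpha\to0$, so information beyond these comparisons is necessary. The proof makes a forest realize the unfavorable dependence studied by Su (2018).

### 4.3 The Size of the Offset

**Proposition 4.3.** *Let $m=1$, and let $\Delta\ge0$ be an integer with $(\Delta+2)^2\le\lfloor\alpha(n+1)\rfloor$. There is a forest and an exchangeable sample for which the event*

$$1+\#\{i\in I_1:\ s_1^{\{j\}}(i)\le s_1^{\{j\}}(j)+1/4\}+\Delta\le\alpha(n+1)\tag{3}$$

*has probability greater than $\alpha$.*

No method valid under Assumption 1 can always exclude the label on (3), even with unlimited refitting. Theorems 3.4(a) and 3.6(b), with $\delta=1/16$, show that Algorithm 1 does so for an offset of order $\sqrt n$, up to a failure probability that vanishes as $B$ grows. For fixed $\alpha$, this order is optimal.

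## 5 DISCUSSION

Out-of-bag calibration can deliver nominal coverage and FDR control for an arbitrary semi-supervised learner. Allowing draws changes the effect of instability: it can reduce power, but it cannot invalidate the inference.

**Future Work.** This paper contains no numerical study. The plain version can lose its discoveries after small disagreements between views, and the worst-case tolerances in Theorem 3.6 are large at ordinary sample sizes. Since validity holds for all tolerances, smaller choices deserve empirical study. Computing every view of a forest directly takes $O(KM^3B)$ arithmetic operations, and Theorem 3.7 is more expensive still. It also remains open whether i.i.d. sampling permits a polylogarithmic offset for every base learner.

## A PROOFS

### A.1 Proof of Lemma 3.1

Write $w_a=w_\kappa(D_a,L_a)$. If $w_a>0$, then $w_a(1+D_a)+2L_a/\kappa\le1$. Hence, in all cases,

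$$w_a\ge w_a^2+D_aw_a^2+2L_aw_a/\kappa.$$

Sum over players and group the last two terms by matches. A draw between $a$ and $b$ contributes $w_a^2+w_b^2\ge2w_aw_b$. A match that $a$ loses to $b$ contributes at least $2w_a/\kappa\ge2w_aw_b$. Therefore

$$\sum_aw_a\ge\Big(\sum_aw_a\Big)^2,$$

which proves the first claim. A player with $1+D_a+2L_a\le\kappa$ has $w_a=1/\kappa$, which proves the second. ∎

### A.2 Proof of Theorem 3.2

Fix a test sample $j$ of class $k$, and let $A=I_k\cup\{j\}$. Condition on the features and multiplicities outside $A$, on the seeds and on $r$. The pairs $(x_a,W_a)$, $a\in A$, remain exchangeable.

For the analysis, refit every model with all members of $A$ marked as class $k$. Using these fits, play a match for every two-element set $V\subseteq A$. In the definitions of $F^V$ and $R_V$, replace $I_k\setminus V$ by $A\setminus V$ and $J\setminus V$ by $J\setminus\{j\}$. Keep $m$ and the $N_h$ unchanged. If the match is not a draw, a member loses when its score is at least that of the other.

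This construction has three properties.

1. The draw rule is symmetric in the two members, and every other match has a loser. Lemma 3.1 therefore applies.
2. Permuting the pairs $(x_a,W_a)$ leaves every fitted multiset unchanged. It only permutes the counts $(D_a,L_a)$, so these counts are exchangeable.
3. A match involving $j$ uses only fits that omit $j$. Changing the mark of $j$ does not affect those fits. Thus $(D_j,L_j)=(D_{jk},L_{jk})$.

The second claim of Lemma 3.1, with $\kappa=\alpha N_k$, now gives

$$\mathbb P[1+D_{jk}+2L_{jk}\le\alpha N_k]\le\alpha.$$

Its first claim gives $\mathbb E[N_kw_\kappa(D_{jk},L_{jk})]\le1$, and hence $\mathbb E E_j\le1$.

Every reported sample satisfies $E_j\ge m/(\alpha|\hat{\mathcal R}|)$. Consequently,

$$\frac{|\hat{\mathcal R}\cap J_0|}{\max\{1,|\hat{\mathcal R}|\}}\le\frac{\alpha}{m}\sum_{j\in J_0}E_j.$$

Taking expectations completes the proof. ∎

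### A.3 Proof of Theorem 3.4 and Corollary 3.5

**Step 1: comparing a view with the reference.** Let $V=\{i,j\}$ be good, with $i\in I_k$, and let $a$ be undisplaced. For every $r\ge1$,

$$F_h^V(s_h^V(a);r)\ge p_{ah}(r-1).\tag{4}$$

Indeed, a training sample counted on the right is $i$, or is one of at most $g$ displaced samples, or is counted on the left. The indicator in $F_h^V$ accounts for $i$, and the extra unit of offset accounts for the displaced samples.

If also $s_k^V(i)\le s_k^V(j)$, then

$$F_h^V(s_h^V(a);r)\le\max\{p_{ah}(r+1),\,p_{jh}(r+1)\}.\tag{5}$$

To see this, note that every undisplaced training sample counted on the left has reference score at most $s_h(a)+(r+1)\delta$. When $h=k$, we also have $s_k(i)\le s_k(j)+\delta$. All these samples therefore have reference score at most $\max\{s_h(a),s_h(j)\}+(r+1)\delta$. The extra offset again covers the displaced samples.

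**Step 2: counting draws and losses.** Let $j$ be good and suppose $p_{jk}(4)\le\tau_1\le\tau_2$. Suppose also that every good pair $V=\{i,j\}$ with $i\in I_k$ satisfies

$$\tau_V\le\tau_2,\qquad\text{and}\qquad \tau_V\ge\tau_1\ \text{ if }s_k^V(i)\le s_k^V(j).\tag{6}$$

We claim that

$$L_{jk}\le g,\qquad 1+D_{jk}+2L_{jk}\le\tau_2N_k.\tag{7}$$

If a good pair has $s_k^V(i)\le s_k^V(j)$, then (5) gives $F_k^V(s_k^V(j);3)\le p_{jk}(4)\le\tau_V$, so the match is a draw. Thus good pairs produce no losses.

Let $D'$ count the draws from good pairs. By (4), every opponent $i$ in such a draw has $p_{ik}(2)\le\tau_2$. Choosing the opponent with the largest reference score gives

$$1+D'+2g\le\tau_2N_k.$$

When $D'=0$, this inequality follows from $p_{jk}(4)\le\tau_2$. At most $g$ pairs remain, and they add at most $2g$ to $D_{jk}+2L_{jk}$. This proves (7).

Part (a) follows by taking $\tau_1=\tau_2=\alpha$.

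**Step 3: choosing the slack.** Both $R(r)$ and $\mathcal R(r)$ are nonincreasing in $r$. If $R(2H+1)=0$, part (b) is immediate. Otherwise, telescoping gives

$$\sum_{r=H+1}^{2H}\log\frac{R(r-1)}{R(r+1)}\le2\log m.$$

Except with probability at most $2\log m/(H\log(1+\eta))\le3\log m/(\eta H)$, we therefore have

$$R(r-1)\le(1+\eta)R(r+1).\tag{8}$$

Fix such an $r$. Write $R=R(r+1)$ and $\tau=\alpha'R/m$.

**Step 4: controlling the pair levels.** Let $j\in\mathcal R(r+1)$ be good, and let $V=\{i,j\}$ be a good pair with $i\in I_k$.

Suppose $t=R_V>R(r-1)$. Then $p_j(r-1)\le\tau\le\alpha't/m$. By (4), every undisplaced $l$ counted in (2) also has $p_l(r-1)\le\alpha't/m$. At least $t+(r-1)g$ test samples thus meet this threshold, contradicting the definition of $R(r-1)$. Hence $R_V\le R(r-1)$, and (8) gives $\tau_V\le(1+\eta)\tau$.

If $s_k^V(i)\le s_k^V(j)$, then (5) shows that every undisplaced member of $\mathcal R(r+1)\setminus\{j\}$ is counted in (2) at $t=R$. The left side of (2) is then at least $|\mathcal R(r+1)|-g\ge R+rg$. Hence $\tau_V\ge\tau$.

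Thus (6) holds with $\tau_1=\tau$ and $\tau_2=(1+\eta)\tau$. Since $r\ge3$, we also have $p_{jk}(4)\le\tau$. Step 2 applies to every class.

**Step 5: the final selection.** By (7), $2L_{jk}/\kappa\le\eta$. Since $p_{jk}(r+1)\le\tau$ and $r+1\ge2/\eta$,

$$\tau N_k\ge1+(r+1)g\ge\kappa.$$

It follows that

$$E_j\ge\frac{1-\eta}{(1+\eta)\tau}=\frac{m}{\alpha R}.$$

The set $\mathcal R(r+1)$ has at least $R+(r+1)g-g\ge R$ good members, so the algorithm reports all of them. Since $\mathcal R(2H+1)\subseteq\mathcal R(r+1)$, part (b) follows.

**The corollary.** The plain version depends only on the order within each view. We may therefore replace all scores by their common ranks and use these as the reference. Every pair is good with $\delta=g=0$, and (8) holds with $\eta=0$. Steps 1, 2 and 4 apply unchanged. Step 5 holds with $L_{jk}=0$ and $\tau N_k\ge1=\kappa$. Thus the algorithm makes every claimed exclusion and discovery.

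Conversely, $N_kp_{jk}\le1+D_{jk}+L_{jk}$, so excluding $k$ requires $p_{jk}\le\alpha$. Also, $w_1(D,L)=0$ unless $L=0$, which gives $E_j\le1/\max_kp_{jk}$. Every reported outlier is therefore a BH discovery. ∎

### A.4 Proof of Theorem 3.6

Let $\bar s_h^V(a)$ be the expectation of $G_h^b(x_a)$ given the data and given that fit $b$ omits $V\cup\{a\}$.

For $|V|\le2$, at least $Be^{-3}/2$ fits omit this set, except with probability $\exp(-Be^{-3}/8)$. Conditioning on which fits these are and applying Hoeffding's inequality gives

$$\mathbb P\big[|s_h^V(a)-\bar s_h^V(a)|>\delta/8\big]\le3\exp(-B\delta^2/1300).$$

There are at most $M^2$ views of the forms $\emptyset$, $\{j\}$ and $\{i,j\}$. By a union bound, all these errors are at most $\delta/8$ with the stated probability. We work on that event.

The next inequality is the stability bound of Soloff et al. (2024). Conditional on omitting $V\cup\{a\}$, the standardized indicators of $W_{lb}=0$ for the remaining $l$ are orthonormal. Since a $[0,1]$-valued variable has variance at most $1/4$, Bessel's inequality gives

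$$\sum_l\big(\bar s_h^{V\cup\{l\}}(a)-\bar s_h^V(a)\big)^2\le\frac{e-1}{4}<\frac12.$$

Say that $l$ *moves $a$ after $V$* if the corresponding difference exceeds $\delta/8$ in absolute value for some $h$. For fixed $a$ and $V$, at most $\Gamma=32K/\delta^2$ samples do so. No sample moves itself. Put $\gamma=\sqrt{\Gamma M}$, so that $3\gamma\le g$.

If $a$ is displaced in $\{i,j\}$ relative to $s^\emptyset$, then either $j$ moves $a$ after $\emptyset$, or $i$ moves $a$ after $\{j\}$. By double counting, at most $\gamma$ test samples move more than $\gamma$ samples after $\emptyset$. Fix any other test sample $j$. Then:

- At most $\gamma$ choices of $i$ move more than $\gamma$ samples after $\{j\}$.
- At most $\gamma$ choices of $i$ are moved by $j$ after $\emptyset$.
- At most $\min\{\Gamma,M\}\le\gamma$ choices of $i$ move $j$ after $\{j\}$.

Every remaining pair displaces neither member and displaces at most $2\gamma$ samples. This proves (a).

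Relative to $s^{\{j\}}$, a displaced sample must be moved by $i$ after $\{j\}$. Only the first and third bounds are then needed, and they hold for every $j$. This proves (b). ∎

### A.5 Proof of Theorem 3.7

Fix a $q$-subset $Q$ of the class-$k$ test samples. As in Section A.2, mark all of $I_k\cup Q$ as class $k$, and play matches between all its $q$-subsets. In the draw rule, count samples in $(I_k\cup Q)\setminus V$.

Matches involving $Q$ use only fits that omit $Q$, so they are unchanged. By Lemma 3.1, at most $\binom{d+q}{q}$ subsets are certified. Exchangeability gives

$$\mathbb P[Q\text{ is certified}]\le\frac{\binom{d+q}{q}}{\binom{n_k+q}{q}}\le\Big(\frac{d+q}{n_k+q}\Big)^q.$$

Summing over $Q$ yields

$$\mathbb E\binom Uq\le\binom{m_k}{q}\Big(\frac{d+q}{n_k+q}\Big)^q.$$

For $U\ge q$, we have $\binom Uq/\binom{m_k}{q}\ge((U-q+1)/m_k)^q$. Markov's inequality proves the bound.

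Under a common strict order, let $S$ consist of the $d+q$ lowest-scoring members of $I_k\cup Q$. A match is a draw exactly when both subsets lie in $S$.

If $Q\subseteq S$, then $D=\binom{d+q}{q}-1$ and $L=0$, so $Q$ is certified. Otherwise $Q$ loses to every $q$-subset of $S$ and is not certified. Finally, $Q\subseteq S$ holds exactly when each member of $Q$ has at most $d$ training samples below it. ∎

### A.6 Proof of Proposition 4.1

Take $m=n$. A feature is a pair $(\ell,u)$ with independent coordinates. The coordinate $u$ is uniform on $\mathbb R/\mathbb Z$. The layer $\ell\in\{1,\dots,\Lambda\}$ has probability $\pi_\ell\propto(5/\alpha)^\ell$, so that

$$\sum_{\ell'<\ell}\pi_{\ell'}\le\alpha\pi_\ell/4.$$

Let $A$ be an arc of length $\alpha/2$. If a bag contains exactly $n-1$ distinct training samples, let $\sigma_\ell$ be the sum of their $u$-coordinates in layer $\ell$. The learner then returns

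$$G(\ell,u)=\frac{2\ell+\mathbf 1\{\sigma_\ell+u\in A\}}{2\Lambda+1}.$$

On every other bag it returns zero.

For fixed $n$ and $B\to\infty$, with probability tending to one, every pair $\{i,j\}$ is omitted by a nonzero fit. All nonzero fits that omit $i$ return the same function, and this function determines the comparison.

Let $U_\ell$ be the sum of all training $u$-coordinates in layer $\ell$, and suppose $U_\ell\in A$. A test sample $j$ in this layer loses only to training samples in lower layers, and to those in layer $\ell$ with $U_\ell-u_i+u_j\in A$. By the Glivenko–Cantelli theorem for arcs, uniformly over such $j$,

$$p_{j1}\le\tfrac34\alpha\pi_\ell+o_{\mathbb P}(1).$$

The layer contains $(\pi_\ell+o_{\mathbb P}(1))m$ test samples. Outside an event of vanishing probability, BH therefore makes a discovery, and every discovery is false.

Given that all layers contain training samples, the $U_\ell$ are independent and uniform. The FDR is thus at least $1-(1-\alpha/2)^\Lambda-o(1)$. Choose $\Lambda$, then $n$, then $B$ large enough. ∎

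### A.7 Proof of Proposition 4.2

Let inlier features be uniform on $[0,1]$. The test batch contains $m/2$ inliers and $m/2$ outliers, the latter located at $1+l$ for $l=1,\dots,m/2$.

Every fit returns $G(z)=(1+z)/4$ on $[0,1]$. At $1+l$, it returns one if its bag contains a test feature below $\alpha(l-1)/m$, and zero otherwise.

Let $Z$ be the smallest test inlier. An outlier with $\alpha(l-1)/m\le Z$ has score zero in all its comparisons. As $B\to\infty$, every other outlier has limiting score at least $1-e^{-1}>1/2$. With probability tending to one, the comparisons are therefore those of a single score, and the rule returns BH.

The two kinds of outlier have p-values $1/(n+1)$ and $1$. If $Z<\alpha/2$, the first kind has $t=\lfloor mZ/\alpha\rfloor+1$ members. As $n\to\infty$, the smallest inlier p-value tends to $Z<\alpha t/m$. BH then reports at least one inlier and at most $t$ outliers. Its false discovery proportion is at least $1/(2+mZ/\alpha)$.

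Finally, $mZ/2$ converges in distribution to a standard exponential variable as $m\to\infty$. The worst-case FDR is therefore at least

$$\int_0^1\frac{e^{-x}}{2+2x/\alpha}\,dx\ge\frac{\alpha}{2e}\log\Big(1+\frac1\alpha\Big).\qquad∎$$

### A.8 Proof of Proposition 4.3

Put $t=\lfloor\alpha(n+1)\rfloor$. Take $n+1$ distinct features in uniformly random order, and let the last be the test sample.

Choose disjoint sets of features $A$ and $C$ with $|A|=t-\Delta$ and $|C|=\Delta+1$. Since $t-\Delta\ge(\Delta+1)^2$, we can assign each member of $A$ a partner in $C$ so that every member of $C$ is used at least $\Delta+1$ times.

At a point of $A$, the learner returns one if its partner is absent from the bag, and zero otherwise. It returns $0.7$ on $C$ and one elsewhere. Let $B\to\infty$.

- If the test sample lies in $A$, its score tends to $e^{-1}$. Only the other $t-\Delta-1$ members of $A$ are counted in (3).
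- If it lies in $C$, its score is $0.7$, and the members of $A$ assigned to it have score one. The count in (3) is at most $(t-\Delta)-(\Delta+1)+\Delta=t-\Delta-1$.

In both cases the left side of (3) is at most $t$. The probability of (3) is therefore at least $(t+1)/(n+1)-o(1)$, which exceeds $\alpha$ for large $B$. ∎
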